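# Conditional Space Lower Bounds for Capacitated Lot Sizing with Backlogging, and a Polynomial-Space Algorithm for Linear Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic program of Shaw and Wagelmans for single-item capacitated lot sizing stores $O(D)$ numbers, where $D$ is the total demand. We ask whether much less memory suffices for a deterministic algorithm whose running time is polynomial in the input length $|I|$, in $D$ and in the magnitude $V$ of the costs.

For set-up costs and time-varying linear holding and backlogging costs, we prove two conditional lower bounds. Polynomial space is impossible unless a conjecture of Pilipczuk and Wrochna is false. Moreover, space $D^{1-\varepsilon}\mathrm{poly}(|I|)$, for any $\varepsilon>0$, would allow every nondeterministic computation on $\mu$ bits to be simulated in time $2^{O(\mu)}$ and space $2^{(1-\delta)\mu}$, for some $\delta>0$ and up to polynomial factors. No such simulation is known.

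In contrast, with linear holding costs and no backlogging, we solve the problem in $(DV)^{1+\varepsilon}\mathrm{poly}(|I|)$ time and *polynomial* space, for every fixed $\varepsilon>0$. This remains true with piecewise linear production costs, start-up costs, inventory bounds and fixed storage charges. Both lower bounds return when a holding cost function may have two different slopes.

**Key words:** Economic lot sizing, dynamic programming, space complexity.

## 1 Introduction

In single-item capacitated lot sizing, known demands over $n$ periods have to be met from production that is limited in each period. The aim is to minimize the sum of the production, holding and backlogging costs. The problem is NP-hard, but Florian *et al.* (1980) solved it in pseudo-polynomial time. For piecewise linear production costs with on average $\bar q$ pieces, Shaw and Wagelmans (1998) reduced the time to $O(n\bar qD)$, where $D$ is the total demand. They noted that $O(D)$ stored numbers suffice to find the optimal value. They also showed that backlogging, start-up costs and inventory bounds do not change the complexity of their method.

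Since $D$ can be exponential in the input length, one would like to avoid such a table. For the knapsack problem this is possible. Lokshtanov and Nederlof (2010) gave a polynomial-space algorithm whose time is polynomial in the magnitudes of the weights and profits. See Kane (2010) and Bringmann (2017) for related results on subset sum, and Rohwedder and Węgrzycki (2024) for integer programs with few constraints. These results do not cover lot sizing, where each of the $n$ partial sums of production is constrained or priced. We know of no earlier algorithm for capacitated lot sizing that combines pseudo-polynomial time with polynomial space, and of no earlier evidence against one.

Lower bounds of this kind have to be conditional, since none would hold if P = NP. We use two reference points.

The first is a conjecture of Pilipczuk and Wrochna (2018), which we call the *LCS conjecture*. It states that a longest common subsequence of $\kappa$ strings of total length $\nu$ cannot have its length computed in time $\nu^{f(\kappa)}$ and space $f(\kappa)\mathrm{poly}(\nu)$, for any computable $f$.

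The second is reachability in a directed graph with $N$ vertices. The best known space bound in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$, due to Barnes *et al.* (1998); see Chakraborty *et al.* (2026) for a recent account. A bound $N^{1-\delta}$ is not known, even for configuration graphs of nondeterministic machines.

We obtain the following results for deterministic algorithms whose time is polynomial in the input length, the total demand and the magnitude of the costs.

- With set-up costs and time-varying linear holding and backlogging costs, polynomial space contradicts the LCS conjecture (Theorem 4). Space $D^{1-\varepsilon}$ times a polynomial in the input length would give a bound of the form $N^{1-\delta}$ for all configuration graphs (Theorem 5).
- The same holds without backlogging if each holding cost function may have two slopes (Theorem 6).
- If all pieces of each holding cost function have the same slope, then polynomial space suffices (Theorem 9). This covers linear holding costs without backlogging.

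Under the LCS conjecture, backlogging therefore differs from start-up costs and inventory bounds, although the dynamic program treats all three alike.

The main step in the lower bounds is to make linear costs read *all* digits of the inventory level, with almost no increase in its range. The closest constructions we know are the parametric shortest path instances of Carstensen (1983) and Mulmuley and Shah (2001). We need more than their many breakpoints: the optimal cost must equal a prescribed quadratic exactly. We achieve this with signed sums, an idea taken from Alon *et al.* (1999). Storing several numbers in one counter and testing the leading one by an inequality is a known device; see Fearnley and Jurdziński (2015). Our algorithm combines coefficient extraction, as in Lokshtanov and Nederlof, with recursive rounding, which Nederlof *et al.* (2012) used for a single inequality.

Section 2 defines the models. Section 3 proves the lower bounds for backlogging, and Section 4 adapts the reduction to two models without it. Section 5 presents the algorithm, and Section 6 concludes.

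## 2 Problem Description

Given nonnegative integer demands $d_t$ and capacities $c_t$, the problem is

$$
(CELS)\qquad
\begin{array}{lll}
\min & \sum_{t=1}^n\big(f_ty_t+r_ty_t(1-y_{t-1})+p_t(x_t)+h_t(s_t)\big)\\[2pt]
\text{s.t.} & s_t=s_{t-1}+x_t-d_t & t=1,\dots,n\\
& 0\le x_t\le c_ty_t,\quad x_t\in\mathbb Z,\quad y_t\in\{0,1\} & t=1,\dots,n\\
& s_0=s_n=0,\quad y_0=0.
\end{array}
$$

Here $f_t$ is a set-up cost and $r_t$ a start-up cost. The functions $p_t$ and $h_t$ are given by lists of pieces, and $p_t(0)=0$. A piece is an integer interval with an integer intercept and slope. Outside its pieces $h_t$ equals $+\infty$, so inventory can be bounded and backlogging forbidden.

Let $D=\sum_td_t\ge1$. We may assume that all pieces lie in $[-D,D]$. Let $V\ge1$ be the least integer that bounds the absolute values of all set-up costs, start-up costs and intercepts, and of all slopes multiplied by $D$.

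Two special cases will be used, both with nonnegative integer cost coefficients.

- In $(CELS_B)$ the objective is $\sum_t(f_ty_t+h_t^+s_t^++h_t^-s_t^-)$, where $s^\pm=\max\{\pm s,0\}$.
- In $(CELS_0)$ the objective is $\sum_tf_ty_t$, and $s_t\ge0$ for all $t$.

All algorithms are deterministic. The input has $|I|$ bits and is read-only, and space is measured in bits. An algorithm is *pseudo-polynomial* if its time is polynomial in $|I|$, $D$ and $V$. Our lower bounds apply already to deciding whether the optimal value is at most a given $K$.

The time restriction is essential. Enumerating the state in the middle period and recursing on both halves takes polynomial space, but $D^{O(\log n)}\mathrm{poly}(|I|)$ time.

## 3 The Basic Reduction

We first express a path problem with a counter as a lot sizing problem. We then show how a path can read the digits of the counter, and use this to simulate computations.

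### 3.1 Counter Networks

A *counter network* has layers $0,\dots,\Lambda$, each with nodes $0,\dots,Q-1$, and some arcs from each layer to the next. Node $i$ of layer $\ell\ge1$ carries three integers: an increment $a_{\ell i}$ with $|a_{\ell i}|\le A$, a charge $\gamma_{\ell i}$ and a slope $g_{\ell i}$.

Along a path $i_0,\dots,i_\Lambda$ the counter takes the values $X_0=0$ and $X_\ell=X_{\ell-1}+a_{\ell i_\ell}$. The path is a *route* if $i_0=i_\Lambda=0$ and $X_\Lambda=0$. Its cost is $\sum_\ell(\gamma_{\ell i_\ell}+g_{\ell i_\ell}X_\ell)$.

We may also charge $\omega_\ell X_\ell^2$, provided that the integer $\omega_\ell$ depends only on the layer. Indeed, telescoping gives

$$
\sum_\ell\omega_\ell X_\ell^2=\sum_\ell\Big(\sum_{\ell'\ge\ell}\omega_{\ell'}\Big)\big(2a_{\ell i_\ell}X_\ell-a_{\ell i_\ell}^2\big),\tag{1}
$$

and the right-hand side has the permitted form.

**Theorem 1** *From a counter network one can construct, in polynomial time, an instance of $(CELS_B)$ and a number $K$ such that the optimal value is at most $K$ if and only if some route has cost at most $0$. The instance has $n=O(\Lambda Q^2)$ and $D=O(\Lambda^3Q^3A+\Lambda^2Q)$. Moreover, $V$ is polynomial in $\Lambda$, $Q$, $A$ and the magnitudes of the charges and slopes.*

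**Proof.** Since $X_\Lambda=0$, we can set the slopes of the last layer to zero. Renumber the intermediate layers so that $g_{\ell0}\le g_{\ell1}\le\cdots$. Put

$$H=\Lambda Q^2A,\qquad Z=2H+1,\qquad B=\Lambda Q.$$

The inventory level $iZ+H+X$ will represent node $i$ with counter value $X$.

Capacities, demands and holding rates are zero unless specified. The horizon opens with a period of capacity $H$ and closes with a period of demand $H$. In between, each layer $\ell=1,\dots,\Lambda$ has two phases.

1. *Selection.* For $i=0,\dots,Q-1$ in turn, there is one period of capacity $(B+i'-i)Z+a_{\ell i'}>0$ for each arc $(i,i')$ entering layer $\ell$, and then a single period of demand $Z$. The phase ends with a period of demand $(B-Q)Z$.
2. *Pricing.* For $i=1,\dots,Q-1$ there is a period with demand $Z$ and holding rate $g_{\ell i}-g_{\ell,i-1}$. The phase ends with a refill period of capacity $(Q-1)Z$.

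An arc is *chosen* if its period has a set-up. The opening and refill periods are *compulsory* if their capacity is positive. Define

$$
\pi_1=\Big(\sum_tc_ty_t-D\Big)+\sum_{t\text{ compulsory}}(1-y_t)+\sum_{t\text{ in a selection phase}}s_t^-.
$$

Each of the three terms is a nonnegative integer. Let $C_\ell$ be the number of chosen arcs entering layers $1,\dots,\ell$, and let $P_\ell$ be the sum of $i'-i$ over these arcs. Let $\tau_\ell$ be the sum of the tails $i$ of the chosen arcs entering layer $\ell$. The functions

$$\pi_2=\sum_\ell(C_\ell-\ell),\qquad \pi_3=\sum_\ell(P_{\ell-1}-\tau_\ell)$$

are affine in $y$.

Suppose that $\pi_1=0$. Then $x_t=c_ty_t$ for all $t$. During a selection phase the inventory has the form $JZ+H+X$, where $J$ is an integer and $X$ is the sum of the increments of the arcs chosen so far. Since $0\le H+X<Z$ and there is no backlog, $J\ge0$. If $C_\ell<\ell$, then at the end of selection phase $\ell$ we would have $J\le(\ell-1)(B+Q)-\ell B<0$. Hence $\pi_2\ge0$, with equality exactly when one arc is chosen per layer.

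Suppose that also $\pi_2=0$. Selection phase $\ell$ then starts with $J=P_{\ell-1}\ge0$, and $J$ falls by $\tau_\ell$ before the period of the chosen arc. Hence $P_{\ell-1}\ge\tau_\ell$ for all $\ell$, and $\pi_3\ge0$.

If also $\pi_3=0$, the chosen arc entering layer $\ell$ has tail $P_{\ell-1}$ and head $P_\ell$. The chosen arcs thus form a path from node $0$. It is a route, because $0=s_n=P_\Lambda Z+X_\Lambda$ and $|X_\Lambda|<Z$. Conversely, every route gives a feasible schedule with $\pi_1=\pi_2=\pi_3=0$.

For such a schedule, the holding cost of pricing phase $\ell$ is

$$
\sum_{i=1}^{i_\ell}(g_{\ell i}-g_{\ell,i-1})\big((i_\ell-i)Z+H+X_\ell\big).
$$

This is $(g_{\ell i_\ell}-g_{\ell0})X_\ell$ plus a number that depends only on $\ell$ and $i_\ell$. Since $X_\ell$ is linear in $y$, there is an affine function $\pi_4(y)$ such that the cost of every route equals $\pi_4$ plus the total holding cost. We take as objective

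$$\Omega^3\pi_1+\Omega^2\pi_2+\Omega\pi_3+\pi_4+\text{holding cost}.\tag{2}$$

Here $\Omega$ is a polynomially bounded positive integer such that $\Omega/4$ bounds the absolute values of $\pi_2,\pi_3,\pi_4$ and of their coefficients.

The first nonzero number among $\pi_1,\pi_2,\pi_3$, if there is one, is at least $1$ and makes (2) positive. Otherwise (2) is the cost of a route. Each $y_t$ has a nonnegative coefficient in (2), because of the term $\Omega^3c_ty_t$. Moving the constant term of (2) into the threshold $K$ completes the construction. $\square$

### 3.2 The Key Inequality

A node of a small network cannot remember the counter. We therefore let the path guess its digits, and we design a cost that detects every wrong guess.

Fix positive integers $k$ and $M$, and put $b=4^{k+3}M$ and $T=2^k-1$. Let $S_0=\emptyset,S_1,\dots,S_T$ be the reflected Gray code on $\{0,\dots,k-1\}$. Here the code on $\{j,\dots,k-1\}$ is the code on $\{j+1,\dots,k-1\}$, followed by its reverse with $j$ added to every set. *Step* $r$ leads from $S_{r-1}$ to $S_r$ and changes one element $j(r)$. Put $\sigma_r=1$ if that element is added and $\sigma_r=-1$ if it is removed.

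A *$j$-block* is a run of $2^{k-j}$ indices that starts at a multiple of $2^{k-j}$. The recursive definition gives the following properties.

1. On a $j$-block, $S_r\cap\{0,\dots,j-1\}$ is constant, and the rest of $S_r$ runs through all subsets of $\{j,\dots,k-1\}$. Different $j$-blocks have different constants.
2. Element $j$ changes exactly at the steps from the first to the second half of a $j$-block.
3. The set $S_r\cap\{j+1,\dots,k-1\}$ is the same at all steps that change $j$.

Let $G_j(r)=\sum_{i<j}\pm b^i$, with the plus sign if $i\in S_r$. Writing $j=j(r)$, put

$$\alpha_r=2^{k-j}b^{2j},\qquad \beta_r=2^{k-j+1}b^jG_j(r).$$

At step $r$ we make a guess $z_r$ for digit $j(r)$. We remember only the signed sum of the guesses, given by $Y_0=0$ and $Y_r=Y_{r-1}+\sigma_rz_r$. The cost is

$$
\Phi(X,z)=2^kX^2+\sum_{r=1}^T\Big(\alpha_rz_r^2+\beta_rz_r(Y_{r-1}+Y_r)-4G_k(r)Y_rX\Big).\tag{3}
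$$

For $k=1$ this is $2(X-z_1)^2$.

**Theorem 2** *Let $X=\sum_{i<k}u_ib^i$, and let all $u_i$ and $z_r$ be integers in $[-M,M]$. Then $\Phi(X,z)\ge0$, with equality if and only if $z_r=u_{j(r)}$ for all $r$.*

**Proof.** Put $\lambda_j=\sum_{i<j}u_ib^i$.

First suppose that all guesses are correct. Then $Y_r=\sum_{i\in S_r}u_i$, and summing over all subsets gives $\sum_rG_k(r)Y_r=2^{k-1}X$.

Consider the $2^j$ steps that change $j$. By properties 1 and 2, $S_r\cap\{0,\dots,j-1\}$ takes every value once over these steps. By property 3, $Y_{r-1}+Y_r$ equals $2\sum_{i\in S_r,\,i<j}u_i$ plus a constant. Hence $G_j(r)(Y_{r-1}+Y_r)$ sums to $2^j\lambda_j$, and the $\alpha$- and $\beta$-terms of these steps sum to

$$2^k\big(b^{2j}u_j^2+2b^ju_j\lambda_j\big)=2^k\big(\lambda_{j+1}^2-\lambda_j^2\big).$$

Summing over $j$, we find $\Phi=2^kX^2+2^kX^2-2^{k+1}X^2=0$.

In general, write $z_r=u_{j(r)}+e_r$. The error $e_r$ shifts every $Y_v$ with $v\ge r$ by $\sigma_re_r$. Subtracting the value for correct guesses from (3) gives

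$$\Phi=\sum_r\big(\alpha_re_r^2+\theta_re_r\big),\tag{4}$$

where, with $j=j(r)$,

$$
\begin{aligned}
\theta_r&=2\alpha_ru_j+\beta_r(Y_{r-1}+Y_r)+\sigma_r\beta_ru_j+\sigma_rR_r,\\
R_r&=2\sum_{v>r}\beta_vu_{j(v)}-4X\sum_{v\ge r}G_k(v).
\end{aligned}
$$

Here $Y_{r-1}$ and $Y_r$ are the actual values, including errors. Since the $e_r$ are integers, it suffices to prove $|\theta_r|<\alpha_r$.

Consider an $i$-block contained in $\{r,\dots,T\}$, and let $G$ be the constant value of $G_i$ on it. The average of $G_k$ over the block is $G$. For $i\le i'<k$, the block has $2^{i'-i}$ internal steps that change $i'$, and their $\beta$-values sum to $2^{k-i+1}b^{i'}G$. So the indices and internal steps of the block contribute to $R_r$ the amount

$$2^{k-i+2}G(X-\lambda_i)-2^{k-i+2}GX=-2^{k-i+2}G\lambda_i.\tag{5}$$

The set $\{r,\dots,T\}$ consists of one $(j+1)$-block followed by fewer than $2^j$ complete $j$-blocks. Each of the latter is entered by a step that changes an element smaller than $j$. On the first block, $G=G_j(r)+\sigma_rb^j$. By (5), its contribution is

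$$-2\sigma_r\alpha_ru_j-2^{k-j+1}\big(\sigma_rb^j\lambda_j+G_j(r)\lambda_{j+1}\big).\tag{6}$$

After multiplication by $\sigma_r$, the first term of (6) cancels the term $2\alpha_ru_j$ in $\theta_r$.

To bound what remains, we use

$$|G_i|\le2b^{i-1},\qquad|\lambda_i|\le2Mb^{i-1},\qquad|Y_v|\le2^kM,\qquad|\beta_v|\le2^{k+2}b^{2j(v)-1}.$$

With $W=4^kMb^{2j-1}$, this gives the following bounds.

| remaining part of $\theta_r$ | bound on absolute value |
|---|---|
| $\beta_r(Y_{r-1}+Y_r)$ | $8W$ |
| $\sigma_r\beta_ru_j$ | $2W$ |
| second term of (6) | $6W$ |
| all later $j$-blocks, by (5) | $8W/b$ |
| all steps entering these blocks | $4W/b^2$ |

Thus $|\theta_r|\le18W=\frac{18}{64}b^{2j}<\alpha_r$. $\square$

### 3.3 The Simulation

A *register program* has $k$ registers with values in $\{0,\dots,m-1\}$ and a sequence of $L$ instructions. An instruction names two distinct registers $i,i'$ and lists the allowed transitions $(w_i,w_{i'})\to(\bar w_i,\bar w_{i'})$ of their contents. The program *accepts* if all instructions can be executed in order, starting and ending with all registers zero.

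Take $M=Lm$, and represent the contents $u_0,\dots,u_{k-1}$ by the counter value $X=\sum_iu_ib^i$. Each instruction becomes $T+1$ layers.

For $r\le T$, a node of layer $r$ consists of an allowed transition and integers $z_r\in[-M,M]$ and $Y_r\in[-2^kM,2^kM]$. If $j(r)$ is one of the two named registers, we require $z_r=w_{j(r)}$. In the first layer we require $Y_1=\sigma_1z_1$. Arcs preserve the transition and enforce $Y_r=Y_{r-1}+\sigma_rz_r$. The node has increment zero, and its cost is the $r$-th summand of (3), which is affine in $X$. The term $2^kX^2$ is charged by means of (1).

Layer $T+1$ has one node per transition, with cost zero and increment

$$(\bar w_i-w_i)b^i+(\bar w_{i'}-w_{i'})b^{i'}.$$

It is entered from the nodes with the same transition, and it leads to all nodes in the first layer of the next instruction. We add a start node and an end node, and pad the layers with isolated nodes.

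On any path, even one that uses inapplicable transitions, we have $X=\sum_iu_ib^i$, where $u_i$ is the total change made to register $i$ so far. Since $|u_i|\le M$, Theorem 2 applies to every instruction. Its cost is therefore nonnegative. The cost can be zero if and only if the chosen transition is applicable, because every digit is guessed at least once. Also, $X=0$ only if all $u_i$ are zero. Hence the program accepts if and only if some route has cost at most $0$.

The network has $\Lambda=2^kL+1$, $Q=O(2^kL^2m^6)$ and $A\le b^k$. Applying Theorem 1, we arrive at the following result, in which all implied constants are absolute.

**Theorem 3** *Acceptance of a register program reduces, in time $(2^kLm)^{O(1)}$, to the decision version of $(CELS_B)$ with*

$$|I|\le(2^kLm)^{O(1)},\qquad D\le2^{O(k^2)}(Lm)^{k+O(1)},\qquad V\le(2^kLm)^{O(k)}.$$

The program has $m^k$ states. For large fixed $k$ and $L$ much smaller than $m$, the total demand is close to this number, while the input length is only a small power of it.

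### 3.4 The Lower Bounds

**Theorem 4** *If the LCS conjecture holds, then no pseudo-polynomial algorithm solves $(CELS_B)$ in polynomial space.*

**Proof.** Given $\kappa$ strings of total length $\nu$, we test for a common subsequence of a given length $\ell\le\nu$. Use one register for a position in each string and one for a letter. The program has $\ell$ rounds. Each round guesses a letter and then, with one instruction per string, advances each position to a later occurrence of that letter. Finally all registers are cleared.

Here $k=\kappa+1$, $m=\nu+1$ and $L=O(\kappa\nu)$. By Theorem 3, the supposed algorithm would decide all these tests in time $\nu^{O(\kappa^2)}$ and space $2^{O(\kappa)}\nu^{O(1)}$. $\square$

For the sharper bound we use the first part of the algorithm of Barnes *et al.* (1998).

**Lemma 1 (Barnes *et al.*)** *Consider a digraph with $N$ vertices and a subroutine that decides $\mathrm{dist}(v,v')\le\ell$ for given $v,v'$ and $\ell\le L_0$, where $1\le L_0\le N$. Then reachability can be decided with $\mathrm{poly}(N)$ calls, $\mathrm{poly}(N)$ further time and $O((N/L_0)\log N)$ further space.*

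For completeness we recall the reason. For some $j<L_0$, at most $N/L_0$ vertices have a distance from the source that is congruent to $j$ modulo $L_0$. Try each $j$, and abandon it when too many vertices appear. Store the source and the levels $j,j+L_0,\dots$ of breadth-first search. Each level after level $j$ consists of the vertices at distance exactly $L_0$ from the stored set. At the end, the reachable vertices are those within distance $L_0$ of that set.

**Theorem 5** *Suppose that, for some $\varepsilon\in(0,1)$, a pseudo-polynomial algorithm solves $(CELS_B)$ in space $D^{1-\varepsilon}\mathrm{poly}(|I|)$. Then there is a $\delta>0$ with the following property. For every nondeterministic Turing machine with a read-only input and a binary work tape, acceptance of an input of length $\nu$ within $\mu$ work cells can be decided deterministically in time $2^{O(\mu)}\mathrm{poly}(\nu)$ and space $2^{(1-\delta)\mu}\mathrm{poly}(\nu)$.*

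**Proof.** We suppress factors polynomial in $\nu$ and $\mu$. The configuration graph then has $2^\mu$ vertices. Let $\rho$ be the reciprocal of a large integer, and put $L_0=\lceil2^{\rho^2\mu}\rceil$.

We express the test $\mathrm{dist}(v,v')\le\ell$ as a register program. Divide the work tape into $1/\rho$ segments of at most $\lceil\rho\mu\rceil$ cells, with one register each. A control register holds the state, the head positions and the number of moves made, which may not exceed $\ell$. Thus $k=1/\rho+1$ and $m=2^{\rho\mu}$.

The program loads $v$, runs $L_0$ rounds, and then checks for $v'$ while clearing the registers. A round has one instruction per segment, acting on that segment and the control register. The instruction may do nothing or, if the work head is in the segment, make one move. Hence $L=O(kL_0)$.

Theorem 3 gives

$$|I|\le2^{O(\rho\mu)},\qquad D\le2^{(1+O(\rho))\mu},\qquad V\le2^{O(\mu)},$$

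where the constants in $O(\rho)$ and $O(\rho\mu)$ do not depend on $\rho$. Constructing and solving the instance takes time $2^{O(\mu)}$ and space $2^{(1-\varepsilon+O(\rho))\mu}$. For small enough $\rho$, depending only on the supposed algorithm, the space is at most $2^{(1-\varepsilon/2)\mu}$. Lemma 1 adds space $2^{(1-\rho^2)\mu}$. So any positive $\delta<\min\{\varepsilon/2,\rho^2\}$ will do. $\square$

## 4 Extensions

We now adapt the reduction to two models in which backlogging is forbidden.

### 4.1 Holding Costs with Two Slopes

In the proof of Theorem 1, the schedule of a route has a backlog only during pricing phases. Replace each such phase by $Q-1$ periods without demand or capacity, and give the $i$-th of them the holding cost function

$$(g_{\ell i}-g_{\ell,i-1})(s-iZ)^+.\tag{7}$$

The holding cost of a route is unchanged, and backlogging can now be forbidden. The functions (7) are convex.

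To obtain concave functions, number the nodes by nonincreasing slope and use $(g_{\ell,i-1}-g_{\ell i})\min\{s,iZ\}$. This differs from (7) by a multiple of $s$. When $\pi_1=0$, the inventory is affine in $y$, so the difference can be absorbed in $\pi_4$. This proves the following.

**Theorem 6** *Theorems 4 and 5 remain true for the model with set-up costs, no backlogging, and time-varying nondecreasing holding cost functions with at most two pieces. These functions may be required to be all convex, or all concave.*

### 4.2 Set-up Costs Only

NL-complete variants of the knapsack problem are known (Jenner (1995)). In the same spirit, the selection phases alone encode reachability in an explicitly given digraph with $N$ vertices, and they need little demand to do so.

To test $\mathrm{dist}(v,v')\le\ell$ with $\ell\ge1$, take $\Lambda=\ell$ and $Q=N$. Join consecutive layers by the arcs of the digraph and by arcs between copies of the same vertex. Let $v$ be node $0$ of the first layer and $v'$ node $0$ of the last. Set all increments, charges and slopes to zero.

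In Theorem 1 we then have $Z=1$, and the pricing phases can be omitted. The result is an instance of $(CELS_0)$ with $D=\ell^2N$. Each of its numbers is a simple expression in $\ell$, $N$ and the indices of a period. So its bits can be recomputed in logarithmic space whenever they are needed.

For $L_0=\lceil N^{\varepsilon/4}\rceil$ and $\ell\le L_0$ we have $D^{1-\varepsilon}=O(N^{1-\varepsilon/2})$. Lemma 1 now gives the next result.

**Theorem 7** *Suppose that, for some $\varepsilon\in(0,1)$, a pseudo-polynomial algorithm solves $(CELS_0)$ in space $D^{1-\varepsilon}(\log|I|)^{O(1)}$. Then directed reachability on $N$ vertices can be decided in polynomial time and space $O(N^{1-\varepsilon/5})$.*

These instances have $n\ge D/\ell$, so the theorem does not exclude space polynomial in $|I|$. The next section achieves such a bound.

## 5 An Algorithm for Holding Costs with One Slope

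We first solve a path problem in which the counter is tested but not priced, and then apply it to lot sizing.

### 5.1 The Recursion

*(CT)* We are given an acyclic digraph with at most $N$ nodes and $N$ arcs, and integer increments $a_e$ with $|a_e|\le U$, where $N,U\ge2$. Each node $v$ has a set $A_v\subseteq\mathbb Z$. This set contains all or none of the integers above $N$, and all or none of those below $-N$. A path is *admissible* if the counter lies in $A_v$ at each of its interior nodes $v$. Decide whether an admissible path between two given distinct nodes starts and ends with counter $0$.

**Theorem 8** *For every fixed $\varepsilon\in(0,1)$, problem (CT) can be solved in time $U^{1+\varepsilon}(N\log U)^{O(1/\varepsilon)}$ and space $(N\log U)^{O(1/\varepsilon)}$.*

**Proof.** Put $m=N^{\lceil1/\varepsilon\rceil}$. Give each arc a weight $w_e$, initially $1$, and let the weight of a path be the product of its arc weights. For $|\xi|\le2mN$ and $|\xi'|\le N$, let $F(v,\xi;v',\xi')$ be the total weight of the admissible paths from $v$ to $v'$ that have at least one arc and take the counter from $\xi$ to $\xi'$. We compute this whole table. One of its entries is positive exactly when the answer is yes.

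If all $|a_e|\le1$, the counter stays in a range of size $O(mN)$, and ordinary dynamic programming suffices. Otherwise, define a *coarse* instance on the same digraph, with an indeterminate $\theta$, by

$$a'_e=\lfloor a_e/m\rfloor,\qquad w'_e=w_e\theta^{\,a_e\bmod m},\qquad A'_v=A_v\setminus[-N,N].$$

The entries of its table $F'$ are polynomials in $\theta$ of degree less than $mN$. We obtain them by recursive calls for $\theta=1,\dots,mN$, followed by exact interpolation.

To recover $F$, cut each path into *legs*. When a leg starts with counter $\xi$, start a coarse counter at $\zeta=\lfloor\xi/m\rfloor$ and update it by the increments $a'_e$. The leg ends at the first later node where $|\zeta|\le N$, and the next leg starts there. Throughout a leg, the true counter equals $m\zeta+\rho$ with $0\le\rho\le N(m-1)$. This has three consequences.

1. If $\zeta>N$, the true counter is greater than $N$.
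2. If $\zeta<-N$, the true counter is at most $-m(N+1)+N(m-1)<-N$.
3. If $|\zeta|\le N$, the true counter has absolute value at most $2mN$.

By 1 and 2, the true counter lies in $A_v$ at an interior node $v$ of a leg if and only if $\zeta\in A'_v$. For the same reason, a path that ends with $|\xi'|\le N$ ends at the end of a leg. By 3, every leg starts and ends in $[-2mN,2mN]$.

For $\xi$ and $\xi'$ in this range, the total weight of the admissible legs from $(v,\xi)$ to $(v',\xi')$ is therefore

$$
E(v,\xi;v',\xi')=\sum_{|\zeta'|\le N}\big[\theta^{\,\xi'-m\zeta'-(\xi\bmod m)}\big]\,F'\big(v,\lfloor\xi/m\rfloor;v',\zeta'\big),\tag{8}
$$

where the brackets denote a coefficient. Let $\Pi$ be the diagonal $0$–$1$ matrix whose entry at $(v,\xi)$ is $1$ if and only if $\xi\in A_v$. The division into legs is unique, so

$$F=\sum_{i=0}^{N-2}(E\Pi)^iE,\tag{9}$$

restricted to the columns with $|\xi'|\le N$.

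The recursion has depth at most $k=\lceil\log_mU\rceil$. The number of calls is at most $2(mN)^k\le2(mU)^{1+\varepsilon}$. Arc weights never exceed $(mN)^{mk}$, and there are at most $2^N$ paths, so all numbers have $\mathrm{poly}(m,k)$ bits. Apart from its recursive calls, each call thus takes $\mathrm{poly}(m,k)$ time and space. At most $k+1$ calls are active at any moment. $\square$

### 5.2 The Lot Sizing Algorithm

Suppose that, in each period $t$, all pieces of $h_t$ have the same slope $\eta_t$. Their intercepts are arbitrary. We build an acyclic digraph whose arcs carry an inventory change and a cost.

The part for period $t$ remembers $y_{t-1}$ and chooses $y_t$. If $y_t=1$, it chooses a piece $[x',x'']$ of $p_t$ and produces $x'$ units. A chain of $O(\log D)$ pairs of parallel arcs then produces any further amount from $0$ to $x''-x'$. Next the path subtracts $d_t$, chooses a piece of $h_t$, pays its intercept and tests that the inventory lies in that piece. The remaining holding cost is

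$$\sum_t\eta_ts_t=\sum_t\Big(\sum_{t'\ge t}\eta_{t'}\Big)(x_t-d_t),$$

and it can be charged to the production and demand arcs. This is the only place where the assumption on the slopes is used.

Let $C\ge1$ bound the sum of the absolute arc costs, with $C\le V\,\mathrm{poly}(|I|)$. We keep the inventory $s$ and the cost in a single counter,

$$\xi=(2C+1)s+C+\text{cost so far},$$

where an initial arc adds $C$. Then $s\ge s'$ if and only if $\xi\ge(2C+1)s'$. Each inventory test can thus be made by subtracting a constant, testing the sign, and adding the constant back.

For a threshold $K\in[-C,C]$, a final chain subtracts any number from $0$ to $C+K$. The counter can end at zero exactly when $s_n=0$ and the cost is at most $K$.

This is an instance of (CT) with $N=\mathrm{poly}(|I|)$ and $U=O(DC)$. Binary search on $K$ gives the optimal value. To find a schedule, try to delete each arc in turn, and keep the deletion if the answer stays positive. A single optimal path remains. We have proved the following.

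**Theorem 9** *Suppose that, for each $t$, all pieces of $h_t$ have the same slope. Then, for every fixed $\varepsilon\in(0,1)$, an optimal schedule for $(CELS)$ can be found, or infeasibility detected, in time $(DV)^{1+\varepsilon}|I|^{O(1/\varepsilon)}$ and space $|I|^{O(1/\varepsilon)}$.*

## 6 Conclusion

With backlogging, the $O(D)$ memory of the Shaw–Wagelmans algorithm cannot be reduced to $D^{1-\varepsilon}\mathrm{poly}(|I|)$ in pseudo-polynomial time, unless all nondeterministic space-bounded computations admit a similar saving. Polynomial space is possible when each holding cost function has one slope. Under the LCS conjecture, it is impossible when two slopes are allowed.

The polynomial-space algorithm is a theoretical result. Its polynomial factors are large, and its time depends on $V$, whereas the number of operations in the dynamic program does not. We leave open whether this dependence can be removed, and whether the lower bounds persist when the holding and backlogging rates are constant over time.
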